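\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sc}{S_{\mathrm{c}}}
\newcommand{\Cerg}{C_{\mathrm{erg}}}
\newcommand{\Cpp}{C_{\mathrm{pp}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Ergodic Classical-Quantum Channels with Decaying Memory: A Short Proof of the Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the coding theorem with weak converse, due to Bjelakovi\'c and Boche, for stationary ergodic classical-quantum channels with decaying input memory and anticipation. As in their work, the input alphabet is finite and each output system is finite-dimensional. The proof does not use the quantum Shannon-McMillan theorem, an ergodic decomposition, or a one-shot coding theorem. We construct an observable on a single block that satisfies a Kraft inequality and whose mean is at most the conditional entropy of the input given the output, up to a logarithmic term. A suitable sum of its translates concentrates by von Neumann's mean ergodic theorem, and a spectral projection of this sum serves as the decoding test.
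\end{abstract}

\section{Introduction}

The capacity of a memoryless classical-quantum channel (cq-channel) was determined by Holevo \cite{holevo} and by Schumacher and Westmoreland \cite{sw}. Bjelakovi\'c and Boche \cite{bb} extended this result to stationary ergodic cq-channels with decaying input memory and anticipation (DIMA), a class that contains the causal ergodic channels with decaying input memory. They showed that the capacity equals the supremum of the information rate over stationary ergodic inputs.

Their proof applies the quantum Shannon-McMillan theorem \cite{bksss} to the input, to the output and to the joint state. The three typical projections need not commute. Several lemmas are therefore required to extract conditionally typical projections from them, and these are then used in the maximal code construction of Winter \cite{winter}.

We prove the same theorem by working with the conditional entropy directly, so that one observable replaces the joint and the output typical projections. Apart from elementary matrix analysis, the direct part rests on the mean ergodic theorem and on McMillan's classical theorem for the input measure. The latter also follows in a few lines from our lemmas (Remark \ref{mcmillan}).

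\subsection{Overview and Outline}

Section \ref{channels} recalls the definitions. Section \ref{length} contains the two main lemmas. The first provides a quantum counterpart of the code length $-\log \Pr(\text{input}\mid\text{output})$ on one block. The second extends it to long blocks, on which its value per letter is almost deterministic.

In Section \ref{dima} we convert this observable into a code and prove the weak converse. This gives Theorems 5.1 and 5.2 of \cite{bb}. Section \ref{imc} specializes to input memoryless causal channels and gives Lemma 4.2 and Theorems 4.4 and 4.5 of \cite{bb}. No result of \cite{bb} is used. The characterization of ergodic channels as extreme points and the application to channels with quantum inputs, which are also contained in \cite{bb}, are not treated here.

\subsection{Related Work}

The code construction in \cite{bb} can be replaced by the one-shot bound of Hayashi and Nagaoka \cite{hn} or by the simpler one of Cheng \cite{cheng}. These bounds reduce coding to distinguishing the joint state from the product of its marginals. A good test for an ergodic joint state still has to be found, and the only route to it known to us passes through the quantum Shannon-McMillan theorem. That theorem is proved in \cite{bksss} by decomposing an ergodic state into components that are ergodic for a power of the shift, and by Ogata \cite{ogata} from the variational principle. Lemmas \ref{one-block} and \ref{long-block} below construct the test directly.

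The devices we use have earlier sources. Length observables and a quantum Kraft inequality, without side information, appear in \cite{sw-kraft}. Lemma \ref{one-block} is a conditional version of the pinching argument of Hiai and Petz \cite{hiai-petz}. It uses Hayashi's pinching inequality \cite{hayashi} and a rounding of eigenvalues as in \cite{th,hy}. Pinched tests were applied to memoryless channel coding by Ogawa and Nagaoka \cite{on}. The idea of skipping one letter between long runs of blocks, used in Lemma \ref{long-block}, comes from Gallager's source coding theorem for ergodic sources \cite[Sec.~9.8]{gallager}. Lemma \ref{decoding} streamlines the sequential decoder and the averaging argument of Giovannetti, Lloyd and Maccone \cite{glm}. The guard intervals and the converse follow \cite{bb}. Our contribution is the combination of these devices, which makes a quantum equipartition theorem unnecessary.

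\subsection{Notation}

Logarithms are to base $2$. For a matrix $D\ge0$ we put $S(D):=-\tr D\log D$, and we also write $S$ for the entropy of a state or of a probability distribution. Scalars are identified with multiples of $\idn$.

Throughout, $A$ is a finite set, $\cB$ is the algebra of $d\times d$ matrices, and $\cA$ is the algebra of functions from $A$ to $\cB$. The corresponding quasi-local $C^*$-algebras are $\cB^{\zz}$ and $\cA^{\zz}=C(A^{\zz})\otimes\cB^{\zz}$. Their subalgebras on the sites $1,\dots,n$ are $\cB^n$ and $\cA^n$. Thus $a\in\cA^n$ is a family of matrices $a(u)\in\cB^n$, $u\in A^n$. For $x\in A^{\zz}$ we write $a(x):=a(x_1,\dots,x_n)$. The cylinder set of $u\in A^n$ is $[u]$. The restrictions of a state $\psi$ and of a measure $p$ to the sites $1,\dots,n$ are $\psi^n$ and $p^n$.

All shifts are denoted by $T$. We have $(Tx)_i=x_{i+1}$, and on the algebras $T$ moves site $i$ to site $i+1$, so that $(Ta)(x)=T(a(Tx))$ for $a\in\cA^{\zz}$.

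\section{Classical-Quantum Channels}\label{channels}

A \emph{cq-channel} is a map $W:A^{\zz}\times\cB^{\zz}\to\cc$ that is Borel measurable in the first argument and a state in the second. It is \emph{stationary} if $W(Tx,b)=W(x,Tb)$ for all $x$ and $b$. A probability measure $p$ on $A^{\zz}$ determines the \emph{joint state}
\[
\psi_p(a):=\int W(x,a(x))\,p(dx)\qquad(a\in\cA^{\zz}).
\]
For stationary $W$ we have $\psi_{p\circ T^{-1}}=\psi_p\circ T$.

\subsection{Ergodicity and Continuity}

A state on $\cA^{\zz}$ is \emph{ergodic} if it is an extreme point of the set of $T$-invariant states. A stationary channel is \emph{ergodic} if $\psi_p$ is ergodic for every stationary ergodic $p$.

For a $T$-invariant state $\psi$, let $L^2(\psi)$ be the Hilbert space obtained from $\cA^{\zz}$ and the inner product $\langle a,a'\rangle=\psi(a^*a')$. The shift acts on it as a unitary operator. We use two textbook facts.
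\begin{itemize}
\item[(E1)] If $U$ is a unitary operator on a Hilbert space, then for every vector $\zeta$ the averages $\frac1k\sum_{j=0}^{k-1}U^j\zeta$ converge in norm to a vector fixed by $U$ (von Neumann's mean ergodic theorem).
\item[(E2)] If $\psi$ is ergodic, then the only vectors in $L^2(\psi)$ fixed by $T$ are the multiples of $\idn$. See \cite[Theorem 4.3.17]{br}, which applies because the shift is asymptotically abelian.
\end{itemize}

For a stationary channel put
\[
\eta(m):=\sup|W(x,b)-W(y,b)|,
\]
where the supremum is over all $N\in\nn$, all $b\in\cB^N$ with $0\le b\le\idn$, and all $x,y$ that agree on $[1-m,N+m]$. The channel is \emph{DIMA} if $\eta(m)\to0$ as $m\to\infty$. This is the definition of \cite[Sec.~II-B]{bb}, where the margins are likewise chosen independently of the interval. It covers the causal channels with decaying input memory. \emph{Input memoryless causal} (IMC) channels satisfy $\eta(0)=0$, and this is the only property of them that we need.

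\subsection{Codes and Information Rates}

A \emph{code} of block length $n$ consists of words $u_1,\dots,u_M\in A^n$ and positive operators $b_1,\dots,b_M\in\cB^n$ with $\sum_jb_j\le\idn$. Its error probability $e$ and its average error probability $\bar e$ are the maximum and the mean over $j$ of
\[
\sup_{x\in[u_j]}\bigl(1-W(x,b_j)\bigr).
\]
A rate $R$ is \emph{achievable} if there are codes of every block length $n$, with $M_n$ words, such that $e\to0$ and $\liminf_n\frac1n\log M_n\ge R$. The \emph{capacity} $C(W)$ is the supremum of the achievable rates.

Every state $\psi$ on $\cA^n$ can be written as
\begin{equation}\label{density}
\psi(a)=\sum_{u\in A^n}\tr D_u\,a(u),\qquad D:=\sum_{u\in A^n}D_u,
\end{equation}
with $D_u\ge0$ and $\tr D=1$. The conditional entropy of the input given the output is
\[
\Sc(\psi):=\sum_{u}S(D_u)-S(D).
\]
For an input measure $p$, the mutual information
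\[
I_n(p):=S(p^n)-\Sc(\psi_p^n)
\]
is the Holevo information of the ensemble with probabilities $p^n(u)$ and states $D_u/p^n(u)$.

If $W$ and $p$ are stationary, then subadditivity of the input, output and joint entropies shows that the limits
\[
h(p):=\lim_{n\to\infty}\tfrac1nS(p^n),\qquad i(p,W):=\lim_{n\to\infty}\tfrac1nI_n(p)
\]
exist. The second also exists for periodic $p$, by Lemma \ref{periodic}. We call $p$ a \emph{periodic product} measure if, for some $n$, the blocks $(x_{jn+1},\dots,x_{jn+n})$, $j\in\zz$, are independent and identically distributed. The suprema of $i(p,W)$ over stationary ergodic, stationary, periodic and periodic product measures are denoted by $\Cerg(W)$, $C_{\mathrm{stat}}(W)$, $C_{\mathrm{per}}(W)$ and $\Cpp(W)$, respectively.

\section{Results on Length Observables}\label{length}

We call a self-adjoint $L\in\cA^n$ a \emph{length observable} if it satisfies the Kraft inequality
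\begin{equation}\label{kraft}
\sum_{u\in A^n}2^{-L(u)}\le\idn .
\end{equation}
The operators $L(u)$ need not commute with each other. The constant $\log|A|$ is a length observable on one site. If $L\in\cA^n$ and $L'\in\cA^{n'}$ are length observables, then so is their \emph{concatenation} $L+T^nL'\in\cA^{n+n'}$, because
\[
\sum_{u,u'}2^{-L(u)}\otimes2^{-L'(u')}\le\idn\otimes\idn .
\]

Classically, $-\log\Pr(\text{input}\mid\text{output})$ satisfies (\ref{kraft}), and its mean is the conditional entropy. In the quantum case only a logarithmic term is lost.

\begin{lemma}[One block]\label{one-block}
For every state $\psi$ on $\cA^n$ there is a length observable $L\in\cA^n$ with
\[
\psi(L)\le\Sc(\psi)+\log(4n\log d+8).
\]
\end{lemma}

\begin{IEEEproof}
With the notation (\ref{density}), put
\[
D'_u:=D_u+(|A|d)^{-n},\qquad D':=\sum_uD'_u=D+d^{-n}.
\]
Round each eigenvalue of $D'$ up to an integer power of $2$, and call the resulting operator $\sigma$. Then $D'\le\sigma\le2D'$, so $\tr\sigma\le4$. The spectrum of $D'$ lies in $[d^{-n},2]$, so $\sigma$ has $v\le n\log d+2$ distinct eigenvalues. Let $E_1,\dots,E_v$ be its spectral projections, put $\cP(Y):=\sum_iE_iYE_i$, and define
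\[
L(u):=\log\sigma-\log\cP(D'_u).
\]
The two terms commute, and $\cP(D')=D'$. Hence
\[
\sum_u2^{-L(u)}=\sigma^{-1}\sum_u\cP(D'_u)=\sigma^{-1}D'\le\idn .
\]

For $Y\ge0$ we have $Y\le v\cP(Y)$, since
\[
\Bigl\|\sum_iY^{1/2}E_i\zeta\Bigr\|^2\le v\sum_i\|Y^{1/2}E_i\zeta\|^2
\]
for every vector $\zeta$. The logarithm is operator monotone, so
\begin{align*}
-\tr D_u\log\cP(D'_u)&\le-\tr D_u\log D'_u+(\tr D_u)\log v\\
&\le S(D_u)+(\tr D_u)\log v .
\end{align*}
The relative entropy of $D$ with respect to $\sigma/\tr\sigma$ is non-negative, so
\[
\tr D\log\sigma\le-S(D)+\log4 .
\]
Summing the first estimate over $u$ and adding the second gives $\psi(L)\le\Sc(\psi)+\log(4v)$.
\end{IEEEproof}

We now pass to long blocks. Concatenating copies of $L$ is not enough, since an ergodic state need not be ergodic for $T^n$. We therefore use $n$ long runs of copies and skip one site after each run, so that every position modulo $n$ is used equally often.

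\begin{lemma}[Long blocks]\label{long-block}
Let $\psi$ be an ergodic state on $\cA^{\zz}$, let $L\in\cA^n$ be a length observable, and put $\mu:=\psi(L)/n$. Then there are length observables $G_N\in\cA^N$, $N\in\nn$, with
\[
\lim_{N\to\infty}\psi\bigl((G_N/N-\mu)^2\bigr)=0 .
\]
\end{lemma}

\begin{IEEEproof}
Only large $N$ matter. Let $k$ be the largest integer with $n(kn+1)\le N$, and set
\begin{align*}
F_k&:=\sum_{j=0}^{k-1}T^{jn}L,\\
G_N&:=\sum_{r=0}^{n-1}T^{r(kn+1)}F_k+(N-kn^2)\log|A| .
\end{align*}
Then $G_N$ is a concatenation of $kn$ copies of $L$ and $N-kn^2<n^2+n$ copies of $\log|A|$, so it is a length observable.

By (E1), $F_k/k$ converges in $L^2(\psi)$ to a vector $\xi$ with $T^n\xi=\xi$, and $\langle\idn,\xi\rangle=\psi(L)$. Since $T^{r(kn+1)}\xi=T^r\xi$, we have
\[
\|T^{r(kn+1)}F_k/k-T^r\xi\|=\|F_k/k-\xi\|\to0 .
\]
As $k/N\to n^{-2}$, it follows that $G_N/N$ converges in $L^2(\psi)$ to $n^{-2}\sum_{r=0}^{n-1}T^r\xi$. This vector is fixed by $T$, and its inner product with $\idn$ is $\mu$. By (E2) it equals $\mu\idn$.
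\end{IEEEproof}

\begin{remark}\label{mcmillan}
We shall use McMillan's classical theorem \cite{mcmillan}: if $p$ is stationary ergodic, then $Z_N(x):=-\frac1N\log p^N(x_1,\dots,x_N)$ converges to $h:=h(p)$ in $L^1(p)$. It can be recovered from the two lemmas with $d=1$ and $\psi=p$. They give functions $G_N$ with $G_N/N\to\mu\le(S(p^n)+3)/n$ in $L^2(p)$. By (\ref{kraft}), $\int2^{NZ_N-G_N}dp\le1$. The positive part of a real number $t$ satisfies $t_+\le2^t$, so $\int(Z_N-G_N/N)_+\,dp\le1/N$. Hence
\[
\limsup_{N\to\infty}\int(Z_N-h)_+\,dp\le(\mu-h)_+ ,
\]
and the right side tends to $0$ as $n\to\infty$. Since $\int Z_N\,dp\to h$, the negative part of $Z_N-h$ also tends to $0$ in $L^1(p)$.
\end{remark}

\section{Coding Theorem for DIMA Channels}\label{dima}

The next lemma turns a projection in $\cA^N$ into a decoder. The receiver tests the messages one after another and stops at the first positive answer.

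\begin{lemma}[Sequential decoding]\label{decoding}
Let $W$ be a cq-channel, $p$ a probability measure on $A^{\zz}$, and $Q\in\cA^N$ a projection. Put $\bar Q:=\sum_up^N(u)Q(u)$. For every $M\in\nn$ there are $x^1,\dots,x^M\in A^{\zz}$ and positive $b_1,\dots,b_M\in\cB^N$ with $\sum_jb_j\le\idn$ such that, for all $j$,
\[
1-W(x^j,b_j)\le4\bigl(1-\psi_p(Q)\bigr)+8M\|\bar Q\| .
\]
\end{lemma}

\begin{IEEEproof}
Draw $x^1,\dots,x^{2M}$ independently according to $p$. Put $Q_j:=Q(x^j)$, $U_1:=\idn$ and
\[
U_{j+1}:=(\idn-Q_j)U_j,\quad V_j:=Q_jU_j,\quad b_j:=V_j^*V_j .
\]
Then $b_j=U_j^*U_j-U_{j+1}^*U_{j+1}$, so $\sum_jb_j\le\idn$. From $(\idn-V_j)^*(\idn-V_j)\ge0$ we get
\begin{equation}\label{linear}
1-W(x^j,b_j)\le2-2\operatorname{Re}W(x^j,V_j).
\end{equation}
The operator $U_j$ is independent of $x^j$ and is a product of independent factors. Its expectation is therefore $(\idn-\bar Q)^{j-1}$, which lies within $2M\|\bar Q\|$ of $\idn$ in norm. Consequently the expectation of $W(x^j,V_j)$ lies within $2M\|\bar Q\|$ of $\psi_p(Q)$. By (\ref{linear}), the expected error for each $j$ is at most
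\[
\lambda:=2\bigl(1-\psi_p(Q)\bigr)+4M\|\bar Q\| .
\]
Fix a realization in which the mean of the $2M$ errors is at most $\lambda$, and keep the $M$ indices with the smallest errors. Each of these errors is at most $2\lambda$.
\end{IEEEproof}

\begin{theorem}[Coding theorem: direct part]\label{direct}
Let $W$ be a stationary ergodic DIMA cq-channel. Then $\Cerg(W)$ is an achievable rate.
\end{theorem}

\begin{IEEEproof}
The rate $0$ is achievable, and the set of achievable rates is closed by a diagonal argument. So it suffices to achieve every $R$ with $0<R<i(p,W)$, where $p$ is stationary ergodic. Put $h:=h(p)$.

Since $\frac1n\Sc(\psi_p^n)\to h-i(p,W)$, Lemma \ref{one-block} gives, for some $n$, a length observable $L\in\cA^n$ with $\mu:=\psi_p(L)/n<h-R$. Put $\delta:=(h-R-\mu)/3$. The state $\psi_p$ is ergodic, so Lemma \ref{long-block} provides the observables $G_N$.

Define a projection $Q_N\in\cA^N$ as follows. If $p^N(u)\le2^{-N(h-\delta)}$, let $Q_N(u)$ be the spectral projection of $G_N(u)$ for the interval $(-\infty,N(\mu+\delta)]$. Otherwise let $Q_N(u):=0$. By Chebyshev's inequality, McMillan's theorem and Lemma \ref{long-block},
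\begin{align*}
1-\psi_p(Q_N)\le{}&p(Z_N<h-\delta)\\
&+\delta^{-2}\psi_p\bigl((G_N/N-\mu)^2\bigr)\to0 .
\end{align*}
Moreover, for every $u$,
\[
p^N(u)Q_N(u)\le2^{-N(h-\delta)}\,2^{N(\mu+\delta)}\,2^{-G_N(u)} .
\]
Summing over $u$ and using (\ref{kraft}) gives $\|\bar Q_N\|\le2^{-N(R+\delta)}$. Lemma \ref{decoding} with $M:=\lceil2^{NR}\rceil$ now yields $x^j\in A^{\zz}$ and $b_j\in\cB^N$ with
\[
\lambda_N:=\max_j\bigl(1-W(x^j,b_j)\bigr)\to0 .
\]

It remains to cut the sequences $x^j$ down to words. For a large block length $t$, take $m:=\lfloor\sqrt t\rfloor$ and $N:=t-2m$. Use the words $u_j:=(x^j_{1-m},\dots,x^j_{N+m})\in A^t$ and the decoding operators $T^mb_j\in\cB^t$. If $y\in[u_j]$, then $T^my$ agrees with $x^j$ on $[1-m,N+m]$, and hence
\[
1-W(y,T^mb_j)=1-W(T^my,b_j)\le\lambda_N+\eta(m).
\]
As $t\to\infty$, this bound tends to $0$ and $\frac1t\log M\to R$.
\end{IEEEproof}

The converse uses the following standard facts, all of which can be found in \cite[Chs.~11 and 12]{nc}.
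\begin{itemize}
\item[(S1)] Adding or discarding a subsystem of dimension $\Delta$ changes the entropy by at most $\log\Delta$.
\item[(S2)] The entropy of the average of $n$ states exceeds the average of their entropies by an amount in $[0,\log n]$.
\item[(S3)] Conditional entropy is subadditive:
$S(XX'|BB')\le S(X|B)+S(X'|B')$.
\item[(S4)] If a measurement identifies one of $M$ equiprobable states with average error at most $\lambda$, then their Holevo information is at least $(1-\lambda)\log M-1$. This combines the Holevo bound with Fano's inequality.
\end{itemize}

\begin{lemma}\label{periodic}
Let $W$ be a stationary cq-channel, let $p$ have period $n$, and put $\bar p:=\frac1n\sum_{r=0}^{n-1}p\circ T^{-r}$. Then $i(p,W)$ exists and equals $i(\bar p,W)$. If $p$ is a product over blocks of length $n$, then $\bar p$ is stationary ergodic and $I_n(p)\le n\,i(p,W)$. In particular, $\Cpp(W)\le\Cerg(W)$.
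\end{lemma}

\begin{IEEEproof}
The measure $\bar p$ is stationary, and $\psi_{\bar p}=\frac1n\sum_r\psi_p\circ T^r$. By (S1) and (S2), $S(\psi_{\bar p}^N)-S(\psi_p^N)$ is bounded in $N$. The same holds for the input and output marginals. Thus $I_N(\bar p)-I_N(p)$ is bounded, which proves the first claim.

If $p$ is a product over blocks, it is ergodic for $T^n$. So every $T$-invariant Borel set $E$ has $\bar p(E)=p(E)\in\{0,1\}$. Furthermore $S(p^{kn})=kS(p^n)$, and $\Sc(\psi_p^{kn})\le k\Sc(\psi_p^n)$ by (S3) and the $T^n$-invariance of $\psi_p$. Hence $I_{kn}(p)\ge kI_n(p)$. Divide by $k$ and let $k\to\infty$.
\end{IEEEproof}

\begin{theorem}[Coding theorem: weak converse]\label{converse}
Let $W$ be a stationary cq-channel and let $\eps>0$. Every code of block length $n$ with $M\ge2^{n(\Cpp(W)+\eps)}$ words satisfies
\begin{equation}\label{weak}
\bar e\ge1-\frac{\Cpp(W)+\frac1n}{\Cpp(W)+\eps}.
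\end{equation}
If $W$ is also ergodic and DIMA, then
\[
C(W)=\Cpp(W)=\Cerg(W).
\]
\end{theorem}

\begin{IEEEproof}
Given a code $(u_j,b_j)_{j=1}^M$, let $p$ be the periodic product measure whose blocks are distributed as $u_J$, with $J$ uniform on $\{1,\dots,M\}$. Then $I_n(p)$ is the Holevo information of the $M$ equiprobable states
\[
b\mapsto\frac1{p^n(u_j)}\int_{[u_j]}W(x,b)\,p(dx)\qquad(b\in\cB^n).
\]
Adding $\idn-\sum_jb_j$ to $b_1$ gives a measurement that identifies these states with average error at most $\bar e$. By (S4) and Lemma \ref{periodic},
\[
(1-\bar e)\log M-1\le I_n(p)\le n\,\Cpp(W).
\]
This proves (\ref{weak}) and $C(W)\le\Cpp(W)$. If $W$ is ergodic and DIMA, then Theorem \ref{direct} and Lemma \ref{periodic} give
\[
\Cerg(W)\le C(W)\le\Cpp(W)\le\Cerg(W),
\]
so the three quantities coincide.
\end{IEEEproof}

\section{Specialization to IMC Channels}\label{imc}

For a stationary IMC channel, the restriction of $W(x,\cdot)$ to $\cB^n$ depends only on $u=(x_1,\dots,x_n)$. Denote its density operator by $\rho_u$. For a distribution $P$ on $A^n$ put
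\[
\chi(P,W^n):=S\Bigl(\sum_uP(u)\rho_u\Bigr)-\sum_uP(u)S(\rho_u),
\]
and let $C_n(W):=\max_P\chi(P,W^n)$.

\begin{theorem}[Coding theorem: IMC channels]\label{imc-theorem}
Let $W$ be a stationary IMC cq-channel. Then the limit
\[
C_{\mathrm{Holevo}}(W):=\lim_{n\to\infty}\tfrac1nC_n(W)
\]
exists and equals $\sup_n\frac1nC_n(W)$. It coincides with each of $\Cerg(W)$, $C_{\mathrm{stat}}(W)$, $C_{\mathrm{per}}(W)$ and $\Cpp(W)$, so the weak converse (\ref{weak}) holds with $C_{\mathrm{Holevo}}(W)$ in place of $\Cpp(W)$. If $W$ is also ergodic, then $C_{\mathrm{Holevo}}(W)$ is achievable and equals $C(W)$.
\end{theorem}

\begin{IEEEproof}
For every input measure $p$ we have $I_n(p)=\chi(p^n,W^n)\le C_n(W)$. Equality holds when $p$ is the periodic product of a maximizing distribution on $A^n$. Together with Lemma \ref{periodic}, and omitting $W$ from the notation, this gives
\begin{align*}
\Cerg\le C_{\mathrm{stat}}\le C_{\mathrm{per}}&\le\liminf_{n\to\infty}\tfrac1nC_n\\
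&\le\sup_n\tfrac1nC_n\le\Cpp\le\Cerg .
\end{align*}
All these quantities are therefore equal. Since IMC channels are DIMA, the remaining assertions follow from Theorems \ref{direct} and \ref{converse}.
\end{IEEEproof}

\end{document}
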